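# A Short Convergence Proof for the Gradient Flow of the Bellman Error in Continuous-time LQR

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gießler, Malan and Hohmann introduced a Bellman error for the continuous-time Linear Quadratic Regulator (LQR). Their main result states that, under stabilizability and detectability, the optimal gain is the only stationary point of this error among stabilizing gains, and that the gradient flow converges to it from every stabilizing gain without losing stability. We give a short proof based on one change of coordinates. The weighted difference between a gain and its policy improvement maps the stabilizing gains diffeomorphically onto a Euclidean space, and the Bellman error is the squared norm of this difference. The proof needs neither a gradient formula nor coercivity estimates. It also yields exponential convergence, at a rate that is uniform on each sublevel set. An example shows that two intermediate claims of the original proof, both avoided here, fail in general.

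## I. Introduction

The Linear Quadratic Regulator (LQR) is the basic problem of optimal control for linear systems. Its solution is a static state feedback [1], obtained from the continuous-time Algebraic Riccati Equation (CARE). Kleinman's algorithm [2] computes this feedback by alternately evaluating and improving a policy, a scheme known in Reinforcement Learning as policy iteration.

Gießler, Malan and Hohmann [3] proposed a gradient flow for the same task. They insert the value matrix of a gain into the CARE and call the negative trace of the residual the Bellman error. Their Theorem 1 identifies the optimal gain as the unique minimizer and the unique stationary point of this error over the stabilizing gains. Their Theorem 2 deduces convergence of the gradient flow. This paper derives both theorems from a single proposition.

*Literature review:* Gradient methods for the LQR cost go back to [4]. Their global convergence is analyzed in [5] for discrete time and in [6] for continuous time. The proof in [3], to our knowledge the only one so far for the Bellman error, follows the pattern of [6]. It uses norm estimates to obtain coercivity, computes the gradient from a second Lyapunov equation, and argues that the solution of that equation is nonsingular. The first and third steps rely on claims that fail in general (see Section IV).

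The ingredients of our proof are classical. Kučera and de Souza [7] characterized stabilizing static feedback by a Riccati equation containing the square of a free matrix, and Gadewadikar et al. [8] used an equation of this type to parametrize state-feedback gains. Smooth dependence of the stabilizing Riccati solution on the data, via the implicit function theorem, is due to Delchamps [9]. The factorization of the CARE residual as a negative square appears in [3, Lemma 3]. What we add is the observation that the free matrix of [7], [8] is a global smooth coordinate whose squared norm is the Bellman error. The facts that we need from these works are proved again below.

Coordinates that turn an objective into a squared norm are studied in general by Boumal, Criscitiello and Rebjock [10], and for the LQR cost by Sontag [11]. The existence result [10, Theorem 3.3] assumes coercivity and a unique stationary point. Here the coordinates are explicit, and those two properties follow from them.

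*Contributions:* For stabilizable and detectable LQR problems, we obtain the following.

1. We construct a diffeomorphism from the stabilizing gains onto $\mathbb{R}^{m\times n}$ that turns the Bellman error into the squared Frobenius norm.
2. We deduce Theorems 1 and 2 of [3] in a few lines each, without the conditions $B\neq0$ and $Q\neq0$ imposed there.
3. We show that the flow converges exponentially from every stabilizing gain, with constants that depend on the initial sublevel set.

*Paper Organization:* Notation and textbook facts are collected next. Section II recalls the Bellman error and constructs the coordinates. Section III proves the two theorems, Section IV gives examples and a comparison with [3], and Section V concludes.

*Notation:* We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, $\succeq$ and $\succ$ for the semidefinite and definite orders, and $v^{\mathsf H}$ for the conjugate transpose of $v$. Matrices carry the inner product $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$ with norm $\Vert\cdot\Vert_F$, and gradients refer to this inner product. The spectral norm is $\Vert\cdot\Vert_2$. The derivative of a map $\Psi$ at $Z$ in the direction $H$ is $D\Psi(Z)[H]$. Smooth means $C^\infty$, and a diffeomorphism is a smooth bijection with a smooth inverse.

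### A. Preliminaries

Apart from calculus and basic facts on differential equations, we use only the following material, which can be found in [12, Chapters 3 and 13].

*1) Lyapunov Equations:* A matrix $F$ is Hurwitz if all its eigenvalues have negative real part. In that case, the linear map $X\mapsto F^\top X+XF$ is invertible on $\mathbb{S}^n$, and

$$F^\top X+XF+W=0 \tag{1}$$

has the unique solution $X=\int_0^\infty e^{F^\top t}We^{Ft}\,\mathrm{d}t$. In particular, $W\succeq0$ implies $X\succeq0$.

*2) Linear Time-Invariant Systems:* Let $\dot x=Ax+Bu$ with $A\in\mathbb{R}^{n\times n}$ and $B\in\mathbb{R}^{n\times m}$. Put $A_K=A-BK$ and

$$\mathcal{K}=\{K\in\mathbb{R}^{m\times n}: A_K\text{ is Hurwitz}\}.$$

This set is open, and $(A,B)$ is stabilizable when it is nonempty. For $W\succeq0$, the pair $(A,\sqrt W)$ is detectable if and only if, for all $v\in\mathbb{C}^n$ and $\lambda\in\mathbb{C}$,

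$$Av=\lambda v,\quad \operatorname{Re}\lambda\geq0,\quad v^{\mathsf H}Wv=0\quad\Longrightarrow\quad v=0. \tag{2}$$

Hence, enlarging $W$ in the semidefinite order preserves detectability.

*3) Linear Quadratic Regulator:* Let $R\succ0$ and $W\succeq0$, with $(A,B)$ stabilizable and $(A,\sqrt W)$ detectable. Then the CARE

$$A^\top P+PA-PBR^{-1}B^\top P+W=0 \tag{3}$$

has exactly one solution $P\succeq0$. This is also the unique symmetric solution that is *stabilizing*, meaning that $A-BR^{-1}B^\top P$ is Hurwitz [12], [13]. The feedback $u=-R^{-1}B^\top Px$ minimizes $\int_0^\infty (x^\top Wx+u^\top Ru)\,\mathrm{d}t$. This is the standard result that defines the optimal gain in the first place.

## II. Problem Formulation and Analytic Properties

We fix weights $Q\succeq0$ and $R\succ0$ and work under the following hypothesis.

**Assumption 1.** $(A,B)$ is stabilizable and $(A,\sqrt Q)$ is detectable.

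Define the CARE residual $M:\mathbb{S}^n\to\mathbb{S}^n$ by

$$M(P)=A^\top P+PA-PBR^{-1}B^\top P+Q. \tag{4}$$

Let $P^*$ be the unique positive semidefinite zero of $M$. The optimal gain is $K^*=R^{-1}B^\top P^*$.

**Remark 1.** In [3], $P^*$ is described as the positive definite solution of the CARE. If such a solution exists, it equals our $P^*$ by uniqueness. Detectability guarantees only semidefiniteness (see Section IV), so we use this more general formulation, as does [14].

**Definition 1** (Bellman error [3]). For $K\in\mathcal{K}$, let

$$e_K=-\operatorname{tr}M(P_K), \tag{5}$$

where the value matrix $P_K$ is the solution $P$ of

$$A_K^\top P+PA_K+Q+K^\top RK=0. \tag{6}$$

By (1), $P_K$ is unique and positive semidefinite. By Cramer's rule, $P_K$ and $e_K$ are smooth functions of $K\in\mathcal{K}$.

### A. Global Coordinates for the Bellman Error

Suppose that $P\in\mathbb{S}^n$ and $K,Z\in\mathbb{R}^{m\times n}$ are related by

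$$K=R^{-1}B^\top P+R^{-1/2}Z. \tag{7}$$

Then $Z^\top Z=K^\top RK-K^\top B^\top P-PBK+PBR^{-1}B^\top P$. Adding (4) gives

$$A_K^\top P+PA_K+Q+K^\top RK=M(P)+Z^\top Z. \tag{8}$$

Thus, the Lyapunov equation for $K$ is the same equation as the CARE with state weight $Q+Z^\top Z$. Solving the former leads from $K$ to $Z$, and solving the latter leads back. The next proposition makes this precise.

**Proposition 1.** *Under Assumption 1, the map*

$$\Phi:\mathcal{K}\to\mathbb{R}^{m\times n},\qquad \Phi(K)=R^{1/2}\left(K-R^{-1}B^\top P_K\right), \tag{9}$$

*is a diffeomorphism with $\Phi(K^*)=0$, and*

$$e_K=\Vert\Phi(K)\Vert_F^2\quad\text{for all }K\in\mathcal{K}. \tag{10}$$

*Proof:* Let $Z\in\mathbb{R}^{m\times n}$. The weight $W=Q+Z^\top Z\succeq Q$ satisfies (2). By the result stated with (3), the equation

$$M(P)+Z^\top Z=0 \tag{11}$$

has a unique solution $\Pi_Z\succeq0$, which is also its unique stabilizing solution. Define

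$$\Psi(Z)=R^{-1}B^\top\Pi_Z+R^{-1/2}Z,$$

so that $\Psi(0)=K^*$. We show that $\Psi$ is a smooth inverse of the smooth map $\Phi$.

First, let $K\in\mathcal{K}$ and $Z=\Phi(K)$. Then (7) holds with $P=P_K$, and the left-hand side of (8) vanishes. Hence, $P_K$ solves (11), and taking the trace gives (10). Since $P_K\succeq0$, we have $P_K=\Pi_Z$ and therefore $\Psi(Z)=K$.

Conversely, let $Z$ be arbitrary and $K=\Psi(Z)$. Then (7) holds with $P=\Pi_Z$, and the right-hand side of (8) vanishes. Hence, $\Pi_Z$ solves (6). Stability follows by the usual eigenvector argument. If $A_Kv=\lambda v$ with $\operatorname{Re}\lambda\geq0$, multiplying (6) by $v^{\mathsf H}$ and $v$ yields

$$2(\operatorname{Re}\lambda)\,v^{\mathsf H}\Pi_Zv+v^{\mathsf H}Qv+(Kv)^{\mathsf H}R(Kv)=0.$$

All three terms are nonnegative, so $v^{\mathsf H}Qv=0$ and $Kv=0$. Then $Av=\lambda v$, and (2) forces $v=0$. Thus, $K\in\mathcal{K}$. Uniqueness in (6) now gives $P_K=\Pi_Z$ and therefore $\Phi(K)=Z$.

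Finally, fix $Z_0$. The derivative of $M$ at $\Pi_{Z_0}$ is $X\mapsto F^\top X+XF$ with the Hurwitz matrix $F=A-BR^{-1}B^\top\Pi_{Z_0}$, so it is invertible on $\mathbb{S}^n$. By the implicit function theorem, (11) has a smooth branch of symmetric solutions through $\Pi_{Z_0}$. For $Z$ near $Z_0$, this branch is stabilizing by continuity and hence equals $\Pi_Z$. Thus, $\Psi$ is smooth. ∎

## III. Gradient Flow of the Bellman Error

Both theorems now reduce to properties of the function $Z\mapsto\Vert Z\Vert_F^2$. We continue to write $\Psi=\Phi^{-1}$.

**Theorem 1.** *Under Assumption 1, the gain $K^*=R^{-1}B^\top P^*$ is the unique global minimizer of $e_K$ over $\mathcal{K}$ and the only stationary point of $e_K$ in $\mathcal{K}$.*

*Proof:* By Proposition 1, $e_K\geq0$, with equality exactly at $K^*$. Hence, $K^*$ is the unique minimizer, and it is stationary because $\mathcal{K}$ is open. For any $K=\Psi(Z)\in\mathcal{K}$, (10) gives $e_{\Psi(sZ)}=s^2e_K$ for all $s\in\mathbb{R}$. Differentiating at $s=1$, we obtain

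$$\bigl\langle\nabla_Ke_K,\;D\Psi(Z)[Z]\bigr\rangle=2e_K. \tag{12}$$

Thus, $\nabla_Ke_K=0$ implies $e_K=0$, that is, $K=K^*$. ∎

Identity (12) also controls the speed of the gradient flow.

**Theorem 2.** *Let Assumption 1 hold and let $\beta>0$. The gradient flow*

$$\dot K=-\beta\nabla_Ke_K,\qquad K(0)=K_0\in\mathcal{K}, \tag{13}$$

*has a unique solution, which exists and lies in $\mathcal{K}$ for all $t\geq0$ and converges to $K^*$. Moreover, for every $\alpha>0$ there is a constant $c>0$ such that $e_{K_0}\leq\alpha$ implies*

$$\Vert K(t)-K^*\Vert_F\leq c\sqrt{e_{K(t)}}\leq c\sqrt{e_{K_0}}\,\exp(-2\beta t/c^2),\qquad t\geq0. \tag{14}$$

*Proof:* Let $\alpha>0$ and $e_{K_0}\leq\alpha$, and consider the ball $\mathcal{B}=\{Z:\Vert Z\Vert_F^2\leq\alpha\}$. By Proposition 1, the sublevel set $\{K\in\mathcal{K}:e_K\leq\alpha\}$ equals $\Psi(\mathcal{B})$, which is a compact subset of $\mathcal{K}$. The vector field in (13) is smooth, so there is a unique maximal solution. Along it,

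$$\dot e_K=-\beta\Vert\nabla_Ke_K\Vert_F^2\leq0. \tag{15}$$

The solution therefore stays in $\Psi(\mathcal{B})$ and exists for all $t\geq0$.

Let $c>0$ bound the operator norm of $D\Psi$ on $\mathcal{B}$, and let $K=\Psi(Z)$ with $Z\in\mathcal{B}$. Recall that $\Vert Z\Vert_F=\sqrt{e_K}$. The mean value inequality on the segment from $0$ to $Z$ and the Cauchy–Schwarz inequality in (12) give, respectively,

$$\Vert K-K^*\Vert_F\leq c\sqrt{e_K},\qquad 2e_K\leq c\sqrt{e_K}\,\Vert\nabla_Ke_K\Vert_F.$$

The second bound and (15) yield $\dot e_K\leq-4\beta e_K/c^2$, so $e_{K(t)}\leq e_{K_0}\exp(-4\beta t/c^2)$. Together with the first bound, this proves (14) and hence convergence. ∎

**Remark 2.** Since $e_{K_0}\to0$ as $K_0\to K^*$, (14) shows that $K^*$ is asymptotically stable with region of attraction $\mathcal{K}$. The coercivity asserted in [3, Lemma 6] also follows. A sequence in $\mathcal{K}$ that tends to infinity or to a point of $\partial\mathcal{K}$ eventually leaves each compact set $\Psi(\mathcal{B})$, so its Bellman error tends to infinity.

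## IV. Examples

We first illustrate the coordinates with the scalar integrator $A=0$, $B=Q=R=1$. Here, $\mathcal{K}=(0,\infty)$, $P_K=(1+K^2)/(2K)$ and $\Pi_Z=\sqrt{1+Z^2}$, so that

$$\Phi(K)=\tfrac12\left(K-K^{-1}\right),\qquad\Psi(Z)=Z+\sqrt{1+Z^2}.$$

The stability boundary $K\to0$ and the high-gain limit $K\to\infty$ become the two ends of the real line. This illustrates why the two limits need no separate treatment.

Next, we compare our argument with that of [3], where the gradient is expressed as $\nabla_Ke_K=-4(RK-B^\top P_K)X_K$ with

$$A_KX_K+X_KA_K^\top+\tfrac12\bigl(\tilde A_K+\tilde A_K^\top\bigr)=0,\qquad\tilde A_K=A-BR^{-1}B^\top P_K.$$

Uniqueness of the stationary point is deduced there from the claim that $X_K$ is nonsingular on $\mathcal{K}$. Consider

$$A=-I_2,\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad R=1,\quad Q=\begin{bmatrix}6&8\\8&12\end{bmatrix}\succ0.$$

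At the stabilizing gain $K=0$, we find

$$P_K=\begin{bmatrix}3&4\\4&6\end{bmatrix},\quad\tilde A_K=-\begin{bmatrix}4&4\\0&1\end{bmatrix},\quad X_K=-\begin{bmatrix}2&1\\1&1/2\end{bmatrix}.$$

Thus, $X_K$ is singular. The gradient equals $-\begin{bmatrix}40&20\end{bmatrix}$ and is nonzero, in agreement with Theorem 1.

The coercivity proof in [3, Lemma 6] uses the estimate

$$\Vert P_KBR^{-1}B^\top P_K\Vert_2\geq\lambda_{\min}^+(BR^{-1}B^\top)\,\Vert P_K\Vert_2^2,$$

where $\lambda^+_{\min}$ is the smallest nonzero eigenvalue. In the same example, the left-hand side is $25$ and the right-hand side is at least $36$. Proposition 1 replaces both of these steps and shows that the conclusions drawn from them are correct.

Lastly, keep $A$, $B$ and $R$, and take $Q=\operatorname{diag}(3,0)$. All assumptions of [3] hold, but $P^*=\operatorname{diag}(1,0)$ is singular. This is the reason for Remark 1.

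## V. Conclusion

For a stabilizable and detectable LQR problem, the Bellman error is a squared norm in global coordinates on the set of stabilizing gains. The coordinates are computed from a Lyapunov equation and inverted by a Riccati equation. This one fact gives the unique stationary point and the compact sublevel sets. It also shows that the gradient flow, started at any stabilizing gain, remains stabilizing and converges exponentially to the optimal gain.
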